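# The Ideal Continual Learner Generalizes: A Proof by Halving One Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continual learner meets its tasks one at a time and should end up solving all of them. Peng, Giampouras, and Vidal (2023) proved that their *Ideal Continual Learner* (ICL) does so in the statistical sense, for Lipschitz losses on any bounded hypothesis space. Their proof imports its hard step, a uniform convergence theorem based on covering numbers. We give a short, self-contained proof without nets. Comparing a ball with balls of half its radius shows that one exponential moment satisfies $\Psi\le A\sqrt\Psi$, and the theorem follows from $\Psi\le A^2$. The proof has explicit constants, removes the logarithmic factors in the sample size and the dimension, and also yields their guarantees for the relaxed learner and for rehearsal.

## 1 Introduction

A model trained on a new task can lose what it learned from earlier ones. ICL (Peng et al., 2023) prevents this on the training data by solving each task only among the minimizers of its predecessors. The main result of that paper, its Theorem 1, says that ICL is also nearly optimal on fresh data from every task.

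That theorem is deduced in a few lines from the uniform convergence bound of Shalev-Shwartz et al. (2009, Theorem 5), which contains the difficulty. A complete proof must supply such a bound, and this raises two questions:

- **(Q1)** *Does the proof need to **discretize** the hypothesis space?* The simplest proof we know of builds a net, bounds its size, takes a union bound over it, controls the discretization error, and tunes the mesh.
- **(Q2)** *Must a **short** proof lose a logarithm?* A single net costs a factor $\sqrt{\log m}$ with $m$ samples. The usual remedy is the longer argument of chaining (Dudley, 1967). Zekhnini et al. (2026, Remark 3) give a recent account of this trade-off.

**Our Contributions.** We answer both questions in the negative.

- For (Q1), we replace the five steps above by one average over a ball and one use of Cauchy–Schwarz (Proposition 1). The only concentration fact needed is Hoeffding's lemma for a single bounded variable, whose proof we include.
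- For (Q2), the same argument proves the main theorem with excess risk $O\big(MB\sqrt{(n+\log(T/\delta))/m_t}\big)$. This rate is known from chaining, so our contribution is the proof.

| Section | Message |
|---|---|
| §2 | Setting and assumptions |
| §3.1 | Halving a ball controls all hypotheses at once (Proposition 1) |
| §3.2 | The main theorem (Theorem 1) |
| §3.3, §3.4 | The relaxed learner and rehearsal (Theorems 2 and 3) |
| Appendices A, B, C | Elaboration, related works, and complete proofs |

*Table 1: A guide to the paper. Assumptions and theorems are numbered as in Peng et al. (2023).*

## 2 Preliminaries: Optimization

### 2.1 Problem Setup

Let $\mathcal W\subset\mathbb R^n$ be the hypothesis space. Task $t\in\{1,\dots,T\}$ has a loss $\ell_t$ and i.i.d. samples $d_{t1},\dots,d_{tm_t}\sim\mathcal D_t$. Samples from different tasks may be dependent. Each $\ell_t(w;\cdot)$ is integrable, and the empirical and population risks are

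$$L_t(w):=\frac1{m_t}\sum_{i=1}^{m_t}\ell_t(w;d_{ti}),\qquad R_t(w):=\mathbb E_{d\sim\mathcal D_t}[\ell_t(w;d)].$$

Their minimum values over $\mathcal W$ are $c_t$ and $c_t^*$, attained on the sets $\mathcal G_t$ and $\mathcal G_t^*$. Each theorem below uses Assumption 3 and just one of the other two.

**Assumption 1 (Common Empirical Minimizer).** $\bigcap_{t=1}^T\mathcal G_t\ne\varnothing$.

**Assumption 2 (Common Population Minimizer).** $\bigcap_{t=1}^T\mathcal G^*_t\ne\varnothing$.

**Assumption 3 (Bounded and Lipschitz).** There are $B,M>0$ such that $\|w\|_2\le B$ on $\mathcal W$ and every $\ell_t(\cdot\,;d)$ is $M$-Lipschitz on $\mathcal W$.

We do not assume uniform convergence. Nor do we require convexity, smoothness, or bounded losses.

### 2.2 The Learner ICL$^\dagger$

**Definition 1 (ICL$^\dagger$; Peng et al., 2023).** Starting from $\mathcal K_0:=\mathcal W$, the learner computes

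$$\mathcal K_t:=\operatorname*{argmin}_{w\in\mathcal K_{t-1}}L_t(w),\qquad t=1,\dots,T.$$

The dagger marks the version of ICL that is run on samples.

## 3 Main Results: Generalization

Throughout, $\delta\in(0,1)$. Our error term is

$$\varepsilon(m,\delta):=MB\sqrt{\frac{32\,\big(n\log16+\log(1/\delta)\big)}{m}},$$

while Peng et al. (2023) use, with an unspecified absolute constant $C$,

$$\zeta(m,\delta):=C\,MB\sqrt{\frac{n\log(m)\log(n/\delta)}{m}}.$$

As usual in big-$O$ bounds, the logarithms in $\zeta$ are read as being at least $1$ (Appendix A.2 explains why). Since $\log16<3$, taking $C=16$ gives

$$\sqrt2\,\varepsilon(m,\delta)\le\zeta(m,\delta).\tag{1}$$

Each theorem below therefore implies its original counterpart.

### 3.1 Uniform Bound = Halving + Cauchy–Schwarz

**Proposition 1 (Uniform Comparison).** *Suppose Assumption 3 holds. Fix a task $t$ and a deterministic $w_0\in\mathcal W$. With probability at least $1-\delta$,*

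$$R_t(w)-R_t(w_0)\le L_t(w)-L_t(w_0)+\varepsilon(m_t,\delta)\qquad\text{for all }w\in\mathcal W.\tag{2}$$

The idea is to consider the largest increase of $R_t-L_t$ from the center of a ball, divided by the radius. At least a $4^{-n}$ fraction of the ball lies within half a radius of the maximizer. Passing through such a point splits this quantity into one increment and *half* of the same quantity for a smaller ball. The Lipschitz condition looks the same on every ball, so that half can be moved to the left-hand side.

### 3.2 ICL$^\dagger$ Generalizes on Every Task

The main theorem follows at once.

**Theorem 1 (ICL$^\dagger$ $\Rightarrow$ Small Risk on All Tasks).** *Suppose Assumptions 1 and 3 hold. With probability at least $1-\delta$, every $\hat w\in\mathcal K_T$ satisfies*

$$c_t^*\le R_t(\hat w)\le c_t^*+\varepsilon(m_t,\delta/T),\qquad t=1,\dots,T.$$

*Remark 1 (Assumption 1 = An Event).* Assumption 1 concerns the random samples. Our event of probability at least $1-\delta$ is defined without reference to it. On that event, the conclusion holds whenever the assumption does.

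### 3.3 ICL and Relaxed Constraints

Under Assumption 2, the empirical risks need not have a common minimizer. The relaxed learner allows for this with slacks $\tau_{it}$, and its stage $t$ is

$$\min_{w\in\mathcal W}L_t(w)\quad\text{s.t.}\quad L_i(w)\le c_i+\tau_{it}\ \text{ for all }i<t.\tag{3}$$

**Theorem 2 (Slack $\Rightarrow$ Feasibility and Small Risk).** *Suppose Assumptions 2 and 3 hold, and $\tau_{it}\ge\sqrt2\,\varepsilon(m_i,\delta/t)$ for $i<t\le T$. With probability at least $1-\delta$, all stages of (3) are feasible, and every minimizer $\bar w$ of stage $T$ satisfies*

$$0\le R_i(\bar w)-c_i^*\le2\tau_{iT}\quad(i<T),\qquad0\le R_T(\bar w)-c_T^*\le\varepsilon(m_T,\delta/T).$$

By (1), this covers the original choice $\tau_{it}=\zeta(m_i,\delta/t)$.

### 3.4 ICL and Stored Samples

Suppose the learner stores the first $s_t\ge1$ samples of each task $t<T$, and put $s_T:=m_T$. Let $\tilde L_t$ be the average loss on these $s_t$ samples. Rehearsal minimizes $\sum_{t=1}^T\tilde L_t$ over $\mathcal W$.

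**Theorem 3 (Rehearsal $\Rightarrow$ Small Total Risk).** *Suppose Assumptions 2 and 3 hold. With probability at least $1-\delta$, every rehearsal minimizer $\bar w$ satisfies*

$$0\le\sum_{t=1}^T\big(R_t(\bar w)-c_t^*\big)\le\sum_{t=1}^T\varepsilon(s_t,\delta/T).$$

## 4 Conclusion

All three generalization theorems for ICL follow from one self-bounding inequality. The proof drops the bookkeeping of the single-net argument and still reaches the rate of chaining.

The method has limitations. It uses volume in $\mathbb R^n$, so it says little when parameters outnumber samples. It also treats the tasks separately and shows no benefit from learning them together. Peng et al. (2026) obtain such benefits under a model of task dependency, and it would be interesting to see whether halving shortens their analysis too.

## Appendix A: Elaboration on the Statements

The proofs do not depend on this appendix.

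### A.1 Why Differences of Risks?

The bound quoted by Peng et al. (2023) controls $|L_t(w)-R_t(w)|$, and Assumption 3 alone cannot imply it. The loss $\ell(w;d)=d$ with $d\sim N(0,\sigma^2)$ is constant in $w$, yet $|L-R|$ is of order $\sigma/\sqrt m$ with $\sigma$ arbitrary. Their theorems are unaffected, because they need only differences of risks, as in (2).

### A.2 Why Truncated Logarithms?

Take $n=T=1$, $\mathcal W=\{-1,0,1\}$, $m$ odd, and $\ell(w;d)=wd+|w|/(2m)$ with $d$ a uniform random sign. The sample mean of $d$ has absolute value at least $1/m$. Hence the empirical minimizer is always $1$ or $-1$, with excess risk $1/(2m)$. Without truncation, $\zeta$ would vanish at $m=1$ and tend to zero as $\delta\to1$, so the original statement needs a convention of this kind.

## Appendix B: Related Works

**Nets and Chaining.** The closest results are the covering bound of Shalev-Shwartz et al. (2009) and its sharpening by Dudley's inequality. Up to the constant, Proposition 1 is a standard consequence of the latter; see Vershynin (2018, Chapter 8) or Zekhnini et al. (2026, Lemma A.3). Table 2 compares the complete arguments.

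| | Single net | Chaining | This paper |
|---|---|---|---|
| Nets to build and count | one | one per scale | none |
| Union bounds over hypotheses | one | one per scale | none |
| Discretization error | bounded separately | removed by a limit | none |
| Scales | a mesh to tune | a series to sum | one halving |
| Factor $\sqrt{\log m}$ | yes | no | no |

*Table 2: Three proofs, each using scalar concentration. In place of the listed steps, ours uses a one-line Lipschitz extension, a ratio of two volumes, and Cauchy–Schwarz.*

The volume ratio plays the part of a covering number, and iterating our halving step would produce a form of chaining. Taking a supremum over balls *outside* the expectation makes that iteration unnecessary.

**Averaging.** Bounding a supremum by an integral goes back at least to Garsia et al. (1970), and it underlies the Sobolev estimates for Monte Carlo averages of Gonon et al. (2019, Lemma 2.16). Comparing the volume of a small set with that of the whole domain is familiar from universal portfolios (Blum and Kalai, 1999) and from PAC-Bayes bounds with uniform priors (Alquier, 2021, Example 4.7).

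**Absorption.** Moving a fraction of the unknown to the left-hand side is also classical. It appears in the net bound for operator norms (Vershynin, 2018, §4.4) and, with a supremum over balls, in Simon (1997). We have not found these devices combined into the proof below, although that combination may be folklore. The passage from Proposition 1 to the theorems is the standard comparison for empirical minimizers, as in Peng et al. (2023).

## Appendix C: Proofs

We use Hoeffding's lemma (Hoeffding, 1963): if $|\xi|\le M$, then

$$\mathbb E\,e^{s(\mathbb E\xi-\xi)}\le e^{s^2M^2/2}\qquad\text{for all }s\in\mathbb R.\tag{4}$$

Indeed, the logarithm of the left side vanishes at $s=0$ together with its derivative. Its second derivative is the variance of $\xi$ under a reweighted law, which is at most $M^2$.

**Proof of Proposition 1.** Drop the index $t$. Extend each loss to an $M$-Lipschitz function on $\mathbb R^n$ by McShane's (1934) formula $\ell(x;d):=\inf_{w\in\mathcal W}\{\ell(w;d)+M\|x-w\|_2\}$.¹ Then $f:=R-L$ is $2M$-Lipschitz on $\mathbb R^n$.

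Put $a:=n\log16+\log(1/\delta)$ and $\lambda:=\sqrt{am/(2M^2)}$. Writing $\mathbb B(x,r)$ for the closed ball, define

$$S(x,r):=\max_{y\in\mathbb B(x,r)}\frac{f(y)-f(x)}r,\qquad\Psi:=\sup_{x\in\mathbb R^n,\ r>0}\mathbb E\,e^{\lambda S(x,r)}.$$

Since $0\le S\le2M$, we have $1\le\Psi<\infty$.

*Halving.* Fix $x$ and $r$, let $y$ attain $S(x,r)$, and write $\Delta(u):=(f(u)-f(x))/r$. The set $\frac34y+\frac14\mathbb B(x,r)$ lies in $\mathbb B(x,r)$ and has $4^{-n}$ times its volume. Every point $u$ of this set is within $r/2$ of $y$, so

$$S(x,r)=\Delta(u)+\frac{f(y)-f(u)}r\le\Delta(u)+\frac12S(u,r/2).$$

Exponentiating, integrating over this set, and enlarging the domain of integration gives

$$e^{\lambda S(x,r)}\le\frac{4^n}{\operatorname{vol}\mathbb B(x,r)}\int_{\mathbb B(x,r)}e^{\lambda\Delta(u)}\,e^{\lambda S(u,r/2)/2}\,du.\tag{5}$$

The random point $y$ no longer appears.

*Cauchy–Schwarz.* For fixed $u\in\mathbb B(x,r)$, we have $\Delta(u)=\frac1m\sum_i(\mathbb E\xi_i-\xi_i)$, where the variables $\xi_i:=(\ell(u;d_i)-\ell(x;d_i))/r$ are independent and $|\xi_i|\le M$. By (4), $\mathbb E\,e^{2\lambda\Delta(u)}\le e^{2\lambda^2M^2/m}=e^a$. By Cauchy–Schwarz, the integrand in (5) therefore has expectation at most $\sqrt{e^a\Psi}$. Taking expectations in (5), and then the supremum over $x$ and $r$, we get

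$$\Psi\le4^n\sqrt{e^a\Psi},\qquad\text{that is,}\qquad\Psi\le16^ne^a=\delta e^{2a}.$$

By Markov's inequality, $S(w_0,2B)\le2a/\lambda$ with probability at least $1-\delta$. Since $\mathcal W\subset\mathbb B(w_0,2B)$, on this event every $w\in\mathcal W$ satisfies $f(w)-f(w_0)\le4Ba/\lambda=\varepsilon(m,\delta)$. This is (2). $\square$

¹ The extension is within $M\|x-w_0\|_2$ of $\ell(w_0;d)$, so it is finite and integrable. The infimum, and the maximum defining $S$, can be computed over countable dense sets, so both are measurable in the data. Both are also continuous in $x$, hence jointly measurable, which justifies using Tonelli's theorem in (5).

**Proof of Theorem 1.** Fix $w_t^*\in\mathcal G_t^*$ for each $t$. Apply Proposition 1 to task $t$ with $w_0=w_t^*$ and failure probability $\delta/T$. All $T$ conclusions hold together with probability at least $1-\delta$.

Take $v\in\bigcap_t\mathcal G_t$. It minimizes every $L_t$ over $\mathcal W$, so by induction it lies in every $\mathcal K_t$. Any $\hat w\in\mathcal K_T$ lies in $\mathcal K_t$, and $v\in\mathcal K_{t-1}$, so $L_t(\hat w)\le L_t(v)\le L_t(w_t^*)$. Now (2) gives $R_t(\hat w)-c_t^*\le\varepsilon(m_t,\delta/T)$. The lower bound, here and in the next two proofs, is the definition of $c_t^*$. $\square$

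**Proof of Theorem 2.** Fix $w^*\in\bigcap_t\mathcal G_t^*$. Put $\delta_i:=\delta/(i(i+1))$ for $i<T$ and $\delta_T:=\delta/T$, so that $\sum_i\delta_i=\delta$. Write $\varepsilon_i:=\varepsilon(m_i,\delta_i)$. By Proposition 1, with probability at least $1-\delta$,

$$0\le R_i(w)-c_i^*\le L_i(w)-L_i(w^*)+\varepsilon_i\qquad\text{for all }i\le T,\ w\in\mathcal W.\tag{6}$$

For $i<t$ we have $\delta_i\ge(\delta/t)^2$, hence $\varepsilon_i\le\sqrt2\,\varepsilon(m_i,\delta/t)\le\tau_{it}$. Minimizing the right side of (6) over $w$ gives $L_i(w^*)\le c_i+\varepsilon_i$, so $w^*$ is feasible at every stage.

Consequently $L_T(\bar w)\le L_T(w^*)$. For $i<T$, the constraints give $L_i(\bar w)\le c_i+\tau_{iT}\le L_i(w^*)+\tau_{iT}$. Substituting these inequalities into (6) proves both bounds. $\square$

**Proof of Theorem 3.** Fix $w^*\in\bigcap_t\mathcal G_t^*$. Apply Proposition 1 to the $s_t$ samples of each task, with $w_0=w^*$ and failure probability $\delta/T$. Sum the resulting inequalities (2) at $w=\bar w$, and use $\sum_t\tilde L_t(\bar w)\le\sum_t\tilde L_t(w^*)$. $\square$
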